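# A SHORT REGRET PROOF FOR SIZE-AWARE CACHING IN LLM INFERENCE, WITH A NECESSARY CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Large Language Model (LLM) service can avoid repeated work by caching responses, but it must learn which responses are worth their space. The paper *Harnessing Query Heterogeneity for Cost-Effective Proactive Caching in LLM Inference* claims $\tilde O(\sqrt T)$ regret for a streaming policy that solves a knapsack problem only in rounds $1,2,4,\dots$. We show that this upper bound is false as stated: the policy can have linear regret with four queries. After adding one condition to its schedule, we prove all the conclusions of the theorem, with a smaller regret bound. The upper bound follows from Hoeffding's inequality and a count of cache misses. With $N$ queries, the correction costs $O(N\log\log T)$ extra solver calls, and we show that some dependence on $N$ is unavoidable for policies of this kind. The paper's batch theorem and its $\Omega(\sqrt T)$ lower bound need no correction, and we prove both.

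## 1 INTRODUCTION

LLM inference is expensive, and many requests are repeats. When responses have different lengths, choosing which to cache is a knapsack problem whose item values are popularity times processing cost. Both factors are unknown, and a cost is revealed only when its query misses the cache.

Anonymous (n.d.), which we call the *source paper*, gives two lower confidence bound (LCB) algorithms for this problem. The batch algorithm calls a knapsack solver, the Oracle, in every round. The streaming algorithm calls it only at powers of two. The main result, Theorem 2 there, asserts an explicit $\tilde O(\sqrt T)$ regret bound for the streaming algorithm and an $\Omega(\sqrt T)$ bound for all policies.

**We cannot prove that theorem verbatim, because its upper bound is false.** Our contributions are as follows.

**Algorithmic Framework.** We keep the estimates, the Oracle and the replacement rule. The only change is to call the Oracle also when a query's miss count reaches one of $\lceil\log_2\log_2T\rceil$ fixed checkpoints.

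**Theoretical Analysis.** One argument covers the batch algorithm and the corrected streaming algorithm. Queries shared by the optimal and recommended caches cancel from the regret. Apart from the error in the popularities, what remains can be charged to actual misses. Cost errors are charged only to members of the optimal cache, and each member pays $\tilde O(\sqrt T)$ per checkpoint.

**Counterexamples.** The uncorrected algorithm can have regret $\Omega(T)$. Moreover, no choice of estimates or schedule attains the claimed bound with $O(\log T)$ recommendations uniformly in $N$.

## 2 RELATED WORK

Zhu et al. (2023) introduced the model for equal sizes, together with the LCB cost estimate and a $\sqrt T$ lower bound. Their hard instance has two queries of popularity $1/2$, which the source paper's assumptions exclude, so we prove the lower bound directly. Liu et al. (2025a) improved the equal-size analysis using combinatorial bandits.

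The closest work is Yang et al. (2025). For heterogeneous sizes they obtain $\tilde O(\sqrt{MNT})$ regret, where $M$ is the capacity, with $O(N\log T)$ Oracle calls. Their algorithm already triggers calls by miss counts as well as by time, so that idea is not ours. As described in their main text, their approach uses a variance-dependent confidence bound for popularity, a rule that keeps the cache full, and a combinatorial bandit analysis with per-query gaps. Our proof needs none of these, nor the burn-in time that appears in the source paper's bound. They also treat gap-dependent regret and approximate solvers, which we do not.

Our tools come from the bandit literature. The grid $T^{1-2^{-k}}$ is due to Cesa-Bianchi et al. (2013). Kim et al. (2025) use recursive per-arm versions for semi-bandits, as do Liu et al. (2025b) for semantic caching. With fixed checkpoints, we need no lemma to count stages. Cancelling shared arms is standard (Kveton et al., 2015). Replacing probability-weighted errors by errors on observed arms is the triggering probability equivalence of Liu et al. (2023), and takes one line here. Our lower bounds adapt the hidden-arm construction of Auer et al. (2002). Simchi-Levi & Xu (2019) prove related limits for bandits with few switches.

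## 3 SIZE-AWARE CACHING BANDIT SETTING

**Query and request cost.** The queries $q_1,\dots,q_T$ are drawn independently from an unknown distribution $P$ on a set $\mathcal Q$ of size $N$. The $j$-th miss of $q$ costs $X_{q,j}$. These costs are independent of each other and of the arrivals. For each $q$ they are identically distributed, with unknown mean $C^*(q)$.

**Assumption 1.** Costs lie in $[c_1,c_2]$, where $0<c_1<c_2$.

**Assumption 2.** $0<P(q)<1/2$ for every $q$.

Bounded observations are specified in the source paper's Algorithm 2; Appendix A also covers sub-Gaussian noise. Our upper bounds do not use $P(q)<1/2$, and all our hard instances satisfy both assumptions. Put $p^*=\min_qP(q)$, so that $N\le1/p^*$.

**Size-aware cache.** A set of queries is *feasible* if its total size, responses included, is at most $M$. Let $\ell$ be the largest cardinality of a feasible set. Write $\mathcal M_t$ for the cache at the end of round $t$, with $\mathcal M_0=\emptyset$. Round $t$ is a *miss* if $q_t\notin\mathcal M_{t-1}$, and only then is a cost paid and observed.

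**Learning objective.** Let $F(\mathcal M)=\sum_{q\in\mathcal M}P(q)C^*(q)$, and fix a feasible maximizer $\mathcal M^*$. The regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=F(\mathcal M^*)-F(\mathcal M_{t-1})\in[0,c_2].\tag{1}$$

For the upper bounds we assume $\ell\ge1$ and $T\ge3$; otherwise the regret is at most $2c_2$. Logarithms without a subscript are natural.

## 4 ALGORITHM

Let $\hat P_t(q)$ be the empirical frequency of $q$ after $t$ rounds, and $n_t(q)$ its number of misses. Let $\bar X_{q,n}$ be the average of its first $n$ costs. The source paper's choice $\delta=1/T$ gives $\Lambda=\log(6NT^2)$ and

$$\hat C_t(q)=\max\left\{c_1,\ \bar X_{q,n_t(q)}-(c_2-c_1)\sqrt{2\Lambda/n_t(q)}\right\}.\tag{2}$$

If $n_t(q)=0$, then $q$ has never arrived, and we set $\hat C_t(q)=c_1$.

The Oracle returns a feasible set of previously seen queries with the largest total value $\sum_q\hat P_t(q)\hat C_t(q)$. Unseen queries have value zero, so this set is a maximizer among all feasible sets. The latest output at the end of round $t$ is the *recommendation* $\hat{\mathcal M}_t$, with $\hat{\mathcal M}_0=\emptyset$.

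### 4.1 Basic Batch Cache Bandits

**Algorithm 1** of the source paper keeps all responses in auxiliary memory. It calls the Oracle in every round and sets $\mathcal M_t=\hat{\mathcal M}_t$.

### 4.2 Online Stream Cache Bandits

**Algorithm 2** of the source paper keeps no response outside the cache. In round $t$ it does the following.

1. Serve $q_t$ and update the estimates.
2. If $q_t\in\hat{\mathcal M}_{t-1}\setminus\mathcal M_{t-1}$, store $q_t$ and its response.
3. If $t\in\{1,2,4,\dots\}$, call the Oracle and evict everything outside the new recommendation.

The source paper's prose empties the cache in step 3, whereas its pseudocode intersects the old cache with the recommendation. We allow arbitrary further evictions at a call, so all our results cover both readings.

**The correction.** Let $\kappa=\lceil\log_2\log_2T\rceil$ and $m_k=T^{1-2^{-k}}$. Then

$$m_0=1,\qquad m_{k+1}=\sqrt{Tm_k},\qquad m_\kappa\ge T/2.\tag{3}$$

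**Algorithm 2′** is Algorithm 2 with one added line:

> Also perform the call and eviction of step 3 whenever a miss raises $n_t(q_t)$ to one of $\lceil m_0\rceil,\dots,\lceil m_{\kappa-1}\rceil$.

### 4.3 Regret Analysis

**Theorem 1.** *Algorithm 1 satisfies*

$$\mathrm{Reg}(T)\le11c_2\ell\kappa\sqrt{\Lambda T}\le24c_2\ell\sqrt T\log^{3/2}(6TN).\tag{4}$$

**Theorem 2.** *Algorithm 2′ stores no response outside the cache, and makes at most*

$$K=1+\lfloor\log_2T\rfloor+N\kappa\tag{5}$$

*Oracle calls. Its regret satisfies*

$$\mathrm{Reg}(T)\le11c_2\ell\kappa\sqrt{\Lambda T}+c_2\ell K\le\frac{29c_2\ell}{p^*}\sqrt T\log^{3/2}(6TN).\tag{6}$$

*Conversely, for every $T\ge1$ and every policy, some instance has $\mathrm{Reg}(T)\ge(c_2-c_1)\sqrt T/72$.*

Appendix A proves the upper bounds, and Appendix B proves the lower bound.

Theorem 1 is the source paper's batch theorem without its factor $1/p^*$. The streaming bound claimed there is

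$$\mathrm{Reg}(T)\le(c_2+\log T)T_0+\frac{128\ell c_2}{p^*}\log^{3/2}(6TN)\sqrt{T\log T},\tag{7}$$

where $T_0=\max\{(32\log(TN)+4)/p^*,\ \lceil2\log(3TM)/p^*\rceil\}$. Our bound (6) is smaller than the second term of (7) alone. For a fixed query set, $K=(1+o(1))\log_2T$, which is asymptotically the original number of calls. Taking $c_1=1$ and $c_2=2$ gives the claimed lower bound with universal constant $1/72$.

## 5 COUNTEREXAMPLES

**Theorem 3.**

*(a) For every sufficiently large power of two $T$, there is an instance with $N=4$, $M=\ell=1$, $p^*=1/5$, $c_1=1$ and $c_2=3$ on which Algorithm 2 has $\mathrm{Reg}(T)\ge T/6000$.*

*(b) Let $N\ge3$. Suppose a policy issues at most $N/2$ feasible recommendations and always keeps its cache inside the latest one (empty before the first). Then on some instance with $N$ equally popular unit-size queries, $M=N-1$ and costs in $\{1,2\}$, it has $\mathrm{Reg}(T)\ge T^{2/3}/(70N)$.*

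Appendix C proves both parts. Neither is used in the proofs of Theorems 1 and 2.

**Why doubling in time fails.** With the parameters of (a), the right side of (7) is $O(\sqrt T\log^2T)$ whatever the mean costs are, so (7) is false. In the example, the best query is cached from the start. Its cost is rarely observed, so its LCB stays at $c_1$. A competitor overtakes it after a constant fraction of the horizon, and the mistake cannot be undone until the next power of two.

**Why the number of calls depends on $N$.** Suppose a policy as in (b) used at most $A\log T$ recommendations, for an absolute constant $A$. With $N=2\lceil A\log T\rceil$, its regret would be $\Omega(T^{2/3}/\log T)$, while (7) would give $O(\sqrt T\log^4T)$.

## 6 CONCLUSION

The claimed guarantee fails for a schedule based on powers of two alone. It holds, in stronger form, once the schedule also responds to miss counts. Charging regret to misses proves this without any lower bound on how often a query is sampled.

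## REFERENCES

Anonymous. Harnessing query heterogeneity for cost-effective proactive caching in LLM inference. Manuscript under double-blind review, n.d. The version consulted omits the appendix.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

J. Kim, M. Vojnović, and M. Oh. Oracle-efficient combinatorial semi-bandits. *NeurIPS*, 2025. arXiv:2510.21431.

B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.

X. Liu, J. Zuo, S. Wang, et al. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023.

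X. Liu, X. Dai, J. Zuo, et al. Offline learning for combinatorial multi-armed bandits. *ICML*, 2025a. arXiv:2501.19300.

X. Liu, B. Atalar, X. Dai, et al. Semantic caching for low-cost LLM serving: From offline learning to online adaptation. arXiv:2508.07675, 2025b.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

H. Yang, H. Xie, D. Lian, and E. Chen. LLM cache bandit revisited: Addressing query heterogeneity for cost-effective LLM inference. arXiv:2509.15515, 2025.

B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan, and J. Jiao. On optimal caching and model multiplexing for large model inference. *NeurIPS*, 2023. arXiv:2306.02003.

## A PROOF OF THE UPPER BOUNDS

We use Hoeffding's inequality (1963): an average of $n$ independent variables, each in an interval of length $b$, deviates from its mean by at least $u$ with probability at most $2e^{-2nu^2/b^2}$.

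Each query triggers at most $\kappa$ calls of Algorithm 2′, which gives (5). We now treat Algorithms 1 and 2′ together. Both maintain $\mathcal M_t\subseteq\hat{\mathcal M}_t$.

**Step 1: Concentration.** Let $\mathcal E$ be the event that, for all $q$ and all $1\le n\le T$,

$$|\hat P_n(q)-P(q)|\le\sqrt{\Lambda/(2n)},\qquad|\bar X_{q,n}-C^*(q)|\le(c_2-c_1)\sqrt{2\Lambda/n}.$$

Each inequality fails with probability at most $2e^{-\Lambda}$, so $\Pr(\mathcal E^c)\le4NTe^{-\Lambda}\le1/T$.

For $n\ge1$, let $g(n)$ be the largest of $m_0,\dots,m_{\kappa-1}$ that is at most $n$, and put $g(0)=1$. Define $r_t(q)=3c_2\sqrt{\Lambda/g(n_{t-1}(q))}$.

Fix $t\ge2$, and let $s<t$ be the round of the latest call. The schedule guarantees that $s\ge t/2$, and that $n_s(q)\ge g(n_{t-1}(q))$ for every $q$ seen before round $t$. Hence, on $\mathcal E$,

$$|P(q)-\hat P_s(q)|\le\sqrt{\Lambda/t},\qquad0\le C^*(q)-\hat C_s(q)\le r_t(q).\tag{8}$$

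The second bound uses (2) and $2\sqrt2\le3$. It also holds for unseen $q$, where $\hat C_s(q)=c_1$ and $r_t(q)\ge c_2$.

**Step 2: Charge the regret to misses.** Write $R=\hat{\mathcal M}_{t-1}$ and $\sigma(q)=\mathbb I\{q\in\mathcal M^*\}-\mathbb I\{q\in R\}$. The Oracle guarantees $\sum_q\sigma\hat P_s\hat C_s\le0$. Subtracting this sum and applying (8) gives, on $\mathcal E$,

$$\begin{aligned}F(\mathcal M^*)-F(R)&\le\sum_q\sigma\,(P-\hat P_s)\,\hat C_s+\sum_q\sigma\,P\,(C^*-\hat C_s)\\&\le2c_2\ell\sqrt{\Lambda/t}+\sum_{q\in\mathcal M^*\setminus R}P(q)r_t(q).\end{aligned}$$

Also, $F(R)-F(\mathcal M_{t-1})\le c_2\sum_{q\in R\setminus\mathcal M_{t-1}}P(q)$. So define the nonnegative charge

$$x_t(q)=r_t(q)\,\mathbb I\{q\in\mathcal M^*\setminus\hat{\mathcal M}_{t-1}\}+c_2\,\mathbb I\{q\in\hat{\mathcal M}_{t-1}\setminus\mathcal M_{t-1}\}.$$

Since $\Delta_t\le c_2$, the following holds on every outcome, and also for $t=1$:

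$$\Delta_t\le c_2\,\mathbb I\{\mathcal E^c\}+2c_2\ell\sqrt{\Lambda/t}+\sum_qP(q)x_t(q).$$

The function $x_t$ is determined before $q_t$ is drawn, so the last sum has expectation $\mathbb E\,x_t(q_t)$. Therefore

$$\mathrm{Reg}(T)\le c_2+4c_2\ell\sqrt{\Lambda T}+\mathbb E\sum_{t=1}^Tx_t(q_t).\tag{9}$$

**Step 3: Count the charges.** The first term of $x_t(q_t)$ is charged only when a query of $\mathcal M^*$ misses. Successive misses of one query have distinct prior counts $n\in\{0,\dots,T-1\}$. At most $2m_{k+1}$ of these counts have $g(n)=m_k$: they satisfy $n<m_{k+1}$ if $k<\kappa-1$, and $T\le2m_\kappa$ covers $k=\kappa-1$. By (3), these charges total at most

$$\ell\cdot3c_2\sqrt\Lambda\sum_{k=0}^{\kappa-1}\frac{2m_{k+1}}{\sqrt{m_k}}=6c_2\ell\kappa\sqrt{\Lambda T}.$$

The second term is zero for Algorithm 1. For Algorithm 2′, a recommended query that misses is then stored until the next call. Each recommendation thus causes at most $\ell$ such charges, for a total of at most $c_2\ell K$.

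Substituting into (9) proves the first inequalities in (4) and (6). For the second ones, put $L=\log(6TN)$ and use

$$\Lambda\le2L,\qquad\kappa\le\log_2T\le1.5L,\qquad K\le3N\log_2T\le5L/p^*.\qquad\blacksquare$$

**Remark.** Boundedness of the observed costs was used only to bound $\Pr(\mathcal E^c)$. The proof is unchanged if the means lie in $[c_1,c_2]$ and the noise is sub-Gaussian with variance proxy $(c_2-c_1)^2$, the scale used in (2).

## B PROOF OF THE LOWER BOUND

Take $N\ge3$ equally popular unit-size queries and $M=N-1$. The maximal feasible caches are $B_j=\mathcal Q\setminus\{j\}$. Fix an integer $m\ge1$ and put $\varepsilon=1/(4\sqrt m)$.

Under $\mathbb P_0$, every cost is uniform on $\{c_1,c_2\}$. The instance $\mathbb P_j$ differs only in that query $j$ costs $c_2$ with probability $1/2-\varepsilon$. Any feasible cache other than $B_j$ lies inside some $B_i$ with $i\ne j$. Under $\mathbb P_j$, it therefore loses at least $(c_2-c_1)\varepsilon/N$ per round.

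Suppose an event $A$ depends on the costs of $j$ only through the first $m$. It may depend on all other randomness, including the policy's. For one cost of $j$, the likelihood ratio $d\mathbb P_0/d\mathbb P_j$ has second moment $(1-4\varepsilon^2)^{-1}$ under $\mathbb P_j$. Cauchy–Schwarz gives

$$\mathbb P_j(A)\ge(1-4\varepsilon^2)^m\,\mathbb P_0(A)^2\ge\tfrac34\,\mathbb P_0(A)^2.\tag{10}$$

Now take $N=3$ and $m=T$. Let $A_j$ be the event that $B_j$ is used in at most $T/2$ rounds. At least two of these three events always occur, so $\mathbb P_0(A_j)\ge2/3$ for some $j$. By (10), $\mathbb P_j(A_j)\ge1/3$, and on that instance

$$\mathrm{Reg}(T)\ge\frac13\cdot\frac T2\cdot\frac{c_2-c_1}{12\sqrt T}=\frac{(c_2-c_1)\sqrt T}{72}.\qquad\blacksquare$$

## C PROOF OF THEOREM 3

### C.1 Linear regret of the uncorrected algorithm

Take unit-size queries $a,b_1,b_2,b_3$ and $M=1$, with deterministic costs:

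$$P(a)=\tfrac25,\quad C^*(a)=3,\qquad P(b_i)=\tfrac15,\quad C^*(b_i)=2+\eta,\qquad\eta=\sqrt{512\Lambda/T}.$$

For large $T$ we have $\eta\le1$, so any cache without $a$ loses at least $3/5$ per round. Let $Z_t(q)$ count the arrivals of $q$ up to round $t$, and let $b$ range over $b_1,b_2,b_3$.

**Two events.** Let $G_1$ be the event that $Z_t(a)>Z_t(b)$ for all $t\ge1$ and all $b$. The first two arrivals are both $a$ with probability $4/25$. Each difference $Z_t(a)-Z_t(b)$ is then a lazy random walk started at $2$, twice as likely to step up as down. By the gambler's ruin formula, it ever reaches $0$ with probability $1/4$. Hence $\Pr(G_1)\ge\frac4{25}(1-\frac34)=\frac1{25}$.

Let $G_2$ be the event that, for every $b$ and every power of two $t\in[\Lambda,T]$,

$$Z_t(b)\ge t/8,\qquad|Z_t(a)-2Z_t(b)|<\tfrac12\sqrt{\Lambda t}.$$

By Hoeffding's inequality, these fail with probabilities at most $2e^{-9t/800}$ and $2e^{-\Lambda/18}$. Thus $\Pr(G_2^c)\le12(1+\log_2T)e^{-\Lambda/100}=o(1)$. From now on we work on $G_1\cap G_2$.

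**The Oracle's choices.** Consider a call in round $t$, and suppose every earlier call recommended $\{a\}$. Then $a$ has missed in round 1 and at most once per earlier call. So $n_t(a)\le1+\log_2T\le2\Lambda$, and (2) gives $\hat C_t(a)=1$.

Every arrival of $b$ has been a miss. With $z=Z_t(b)$, the values given to the Oracle, multiplied by $t$, are

$$Z_t(a)\ \text{ for }a,\qquad\max\{z,\ (2+\eta)z-\sqrt{8\Lambda z}\}\ \text{ for }b.$$

If $t<\Lambda$, then $\sqrt{8\Lambda z}\ge2z$, so the maximum equals $z$ and $a$ wins by $G_1$.

If $t\ge\Lambda$, then since $Z_t(a)>z$, the comparison is decided by the sign of

$$\big(Z_t(a)-2z\big)+\sqrt{8\Lambda z}\,\big(1-8\sqrt{z/T}\big).$$

By $G_2$, the first term has absolute value less than $\frac12\sqrt{8\Lambda z}$.

- If $t\le T/256$, then $1-8\sqrt{z/T}\ge1/2$, so $a$ strictly beats every $b$.
- If $t=T/2$, then $z\ge T/16$ and $1-8\sqrt{z/T}\le-1$, so every $b$ strictly beats $a$.

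The first call that does not recommend $\{a\}$ therefore occurs at a power of two $\tau\in[T/128,\,T/2]$. Query $a$ is then absent from the cache in rounds $\tau+1,\dots,2\tau$. Since every $\Delta_t$ is nonnegative, for large $T$,

$$\mathrm{Reg}(T)\ge\Big(\frac1{25}-o(1)\Big)\cdot\frac35\cdot\frac T{128}\ge\frac T{6000}.\qquad\blacksquare$$

### C.2 Too few recommendations

Use the instances of Appendix B with $c_1=1$, $c_2=2$ and $m=\lceil T^{2/3}\rceil$. If the regret under $\mathbb P_0$ is at least $Nm/8$, we are done, so assume it is smaller.

Let $W$ count the misses in rounds whose cache omits at least two queries. Under $\mathbb P_0$, a cache omitting $d\ge2$ queries misses with probability $d/N$ and loses $3(d-1)/(2N)\ge3d/(4N)$. Hence $\mathbb E_0W\le\frac43\cdot\frac{Nm}8=\frac{Nm}6$.

Let $A_j$ be the event that $B_j$ is never used and $j$ misses at most $m$ times. This event is decided without seeing any cost of $j$ beyond the first $m$.

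A maximal cache can be used only if it is recommended, so at most $N/2$ of the $B_j$ are ever used. For every other $j$, all misses of $j$ are counted by $W$. Thus at most $N/2+W/m$ of the events $A_j$ fail, and at most $2N/3$ fail in expectation under $\mathbb P_0$.

Some $j$ therefore has $\mathbb P_0(A_j)\ge1/3$, and (10) gives $\mathbb P_j(A_j)\ge1/12$. On that instance, using $m\le2T^{2/3}$,

$$\mathrm{Reg}(T)\ge\frac1{12}\cdot\frac{T}{4N\sqrt m}\ge\frac{T^{2/3}}{70N}.\qquad\blacksquare$$
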